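# How Many Failures Does It Take to Demonstrate Software Reliability? Insights from Conservative Assessment with Longer Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** When software executions may be correlated, a test record containing failures can support a reliability claim better than a failure-free record. This paper asks *which* failures help, and *how many* are needed, when each outcome may depend on the previous $k$ outcomes. Using conservative Bayesian inference (CBI), we show that: **1)** further successes can drive confidence to certainty if, and only if, the record shares a block of $k$ outcomes with every unacceptably unreliable periodic behaviour; **2)** otherwise, confidence has a ceiling, which we determine exactly; **3)** when certainty can be approached, doubt decays polynomially, with an exponent given by a minimum cut; **4)** the least number of failures needed lies between constant multiples of $2^k/k^{1-\delta}$ and $2^k/\sqrt{k}$, for an absolute constant $\delta>0$. So both natural guesses, $2^k$ and $2^k/k$, are wrong by a power of $k$.

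## Notation

| Symbol | Meaning |
|---|---|
| $X$ | The unknown probability of failure per execution (*pfe*) |
| $\epsilon,\ b$ | The engineering goal, and the required bound on $X$ |
| $\theta,\ \phi$ | Prior confidence in the goal, and prior doubt about independence |
| $k$ | The number of past outcomes that may influence the next one |
| $w$ | A test record: a binary word in which 1 denotes failure |
| $\rho(w),\ \kappa(w)$ | The hidden failure rate and the escape number of $w$ |

## 1 Introduction

A long run of successful tests has two explanations. The software may be reliable. Or it may have a persistent failure mode that testing has not yet entered. An assessor who doubts that executions are *independent and identically distributed* (i.i.d.) must take the second explanation seriously.

Salako and Zhao [1] analyse this situation with the Klotz model, in which each outcome depends on the previous one. They find that failures can help: software that fails and then recovers has shown that it does not get stuck. They propose longer dependence as future work.

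Longer memory gives software many more ways of getting stuck. It might fail on every second execution, say, or on two in every five. Recovery from one pattern says nothing about another. Which failures must an assessor see before successes become convincing, and how few will do?

**Summary of the paper's contributions**

1) An exact criterion for when a record can support arbitrarily high conservative confidence, and the exact ceiling when it cannot (Theorems 1 and 2).

2) The exact polynomial rate at which doubt can be removed (Theorem 2).

3) Bounds on the least number of failures that must be observed (Theorem 3). These also bound the length of the shortest binary word that shares a length-$k$ block with every infinite binary word.

4) A qualification of the claim in [1] that, after a few failures, conservative confidence grows to 1 (section 6.1).

Section 2 reviews related work and section 3 sets out the model. Sections 4 and 5 state the results, section 6 discusses them, and section 7 concludes. Proofs are in the appendices.

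## 2 Related Work

### 2.1 Conservative Assessment with Correlated Executions

CBI, introduced by Bishop et al. [2], reports the least favourable posterior over all priors consistent with stated beliefs. Salako and Zhao [1, 3] combine it with the two-state chain of Klotz [4], and theirs is the closest work to this paper. Aghazadeh Chakherlou et al. [5] assess reliability with hidden Markov dependence, using fully specified priors.

### 2.2 Why do Rarely Visited States Matter?

That unobserved behaviour can control a mean is an old idea, going back to Bahadur and Savage [6]. The ceiling in Theorem 1 uses a mixture argument of this kind. Sethi et al. [7] study optimal sequential tests for ergodic Markov data, and Skorski [8] studies the sample sizes needed to resolve rare windows of finite-memory binary sources. These works concern how long one must observe. Our question concerns what an individual record must contain.

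### 2.3 Unavoidable Sets of Words

A set of binary words of length $k$ is *unavoidable* if every infinite binary word contains one of them. Mykkeltveit [9] proved that the smallest such set has as many members as there are binary necklaces of length $k$, namely $(1+o(1))2^k/k$. See also [10].

A test record must contain such a set as overlapping blocks of *one* word. Concatenating Mykkeltveit's words gives length about $2^k$, no better than a de Bruijn sequence. We know of no earlier improvement on the orders $2^k/k$ and $2^k$ for this problem. Chung and Cooper [11] treat an analogous problem for Hamming covering codes. The covering problem in Appendix B is an instance of covering in the Rosenbloom–Tsfasman metric [12].

## 3 Preliminaries: a CBI Model with $k$-step Memory

### 3.1 A Model of Correlated Executions

Fix $k\ge1$ and $0<\epsilon\le b<\frac12$. A *state* is a binary word of length $k$. An *arc* is a word of length $k+1$, directed from its first $k$ letters to its last $k$ letters. These form the de Bruijn graph. A record of length at least $k$ is a walk in this graph, and it *visits* its length-$k$ blocks.

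A *failure process* is a stationary Markov chain on this graph. Equivalently, it is a probability distribution $J$ on arcs whose inflow and outflow at each state $v$ have a common value $\pi(v)$. An arc $e$ leaving $v$ has transition probability $P(e)=J(e)/\pi(v)$. The *pfe*, $X(J)$, is the mass of the arcs whose last letter is 1.

A record $w$ that starts at state $v_0$ has likelihood
$$L(J;w)=\pi(v_0)\prod_{e\text{ in }w}P(e),$$
which is zero if $w$ visits a state of mass zero. The case $k=1$ is the Klotz model. As in [1], reducible chains are allowed.

### 3.2 Prior Knowledge

The assessor has two pieces of *prior knowledge* (PK).

**Prior Knowledge 1** (the engineering goal). *With probability $\theta\in(0,1)$, $X\le\epsilon$. Given this event, the failure process has a stated distribution $\Pi$.*

**Prior Knowledge 2** (doubt about independence). *The probability that $X>\epsilon$ and the executions are not i.i.d. is at most $\phi$, where $0<\phi\le1-\theta$.*

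These differ from the PKs of [1] in two ways: we do not separate positive from negative dependence, and the assessor may choose $\Pi$. The priors resemble a contamination class [13]. Our negative results hold for every $\Pi$, so they also hold when $\Pi$ is left unspecified.

Let $G_\Pi(w)$ be the mean of $L(J;w)$ under $\Pi$. Let $B(w)$ be the supremum of $L(J;w)$ over processes with $X>b$, and let $B_0(w)$ be the same supremum over i.i.d. processes. The least posterior confidence in $X\le b$ is approached by placing all of the unspecified mass near these suprema. Since $B_0\le B$, it equals
$$c_\Pi(w)=\frac{\theta G_\Pi(w)}{\theta G_\Pi(w)+\phi B(w)+(1-\theta-\phi)B_0(w)}.\tag{1}$$

The most that any such assessor can claim is $\bar c(w)=\sup_\Pi c_\Pi(w)$. This is (1) with $G_\Pi(w)$ replaced by $G(w)=\sup_{X(J)\le\epsilon}L(J;w)$.

## 4 Which Records can Support a Reliability Claim?

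### 4.1 Two Statistics of a Record

A simple directed cycle $C$ describes a periodic pattern of outcomes. The uniform distribution $J_C$ on its arcs is a failure process, and $X(J_C)$ is the proportion of failures in the pattern. Call $C$ *bad* if $X(J_C)>b$.

The *hidden failure rate* $\rho(w)$ is the largest $X(J_C)$ among cycles containing no state visited by $w$. It is 0 if there are no such cycles. Call $w$ *conclusive* if $\rho(w)\le b$, that is, if $w$ visits every bad cycle.

Call $w$ *complete* if it contains a failure and it begins and ends with $k$ successes. Its *escape number* $\kappa(w)$ is the least number of transitions that $w$ makes out of a set $A$ of states, over all $A$ that contain a bad cycle and do not contain $0^k$. A complete record is conclusive exactly when $\kappa(w)\ge1$.

Write $w0^n$ for $w$ followed by $n$ further successes.

### 4.2 Assessment with an Inconclusive Record

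**Theorem 1.** *If $\rho(w)>b$, then*
$$\bar c(w)\le\frac{\theta}{\theta+\phi\,(1-b/\rho(w))}.$$
*If $w$ is also complete, then $\bar c(w0^n)$ converges to this ceiling as $n\to\infty$.*

A failure-free record has $\rho=1$. The ceiling is then $\theta/(\theta+(1-b)\phi)$, which has the form of the asymptote found in [1] for possibly fault-free software.

### 4.3 Assessment with a Conclusive Record

**Theorem 2.** *If $w$ is complete and conclusive, then as $n\to\infty$,*
$$1-\bar c(w0^n)=\Theta\big(n^{-\kappa(w)}\big).$$
*Moreover, one distribution $\Pi$, depending only on $k$ and $\epsilon$, gives $1-c_\Pi(w0^n)=O(n^{-\kappa(w)}\log^2n)$ for every such $w$.*

The implied constants may depend on $w$ and the model parameters. Both theorems are proved in Appendix A. For $k=1$, the escape number is simply the number of bursts of failures.

**Example 1** (three-step memory). Let $k=3$, $b=10^{-4}$, $\theta=0.75$ and $\phi=0.1$. Suppose a complete record contains $g\ge1$ bursts of three failures and $g'$ isolated failures, all separated by at least three successes.

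If $g'=0$, the record misses the cycle $010\to101\to010$. Then $\rho=\frac12$, and confidence never exceeds $0.883$. If $g'\ge1$, the record is conclusive and $\kappa=\min(g,g')$.

**Insight 1** (the variety of failures matters). Repeating one failure pattern cannot make up for missing another. For instance, when $k\ge4$, every record in which $101$ never occurs has $\rho\ge\frac12$.

## 5 The Sensitivity of the Required Evidence to the Length of Memory

Let $F_k(b)$ be the least number of failures in a conclusive record. Padding with successes makes a conclusive record complete. So, by Theorems 1 and 2, $F_k(b)$ is the least number of failures after which successes can drive confidence to 1.

**Theorem 3.** *There are absolute constants $\delta,C_2>0$, and for each $b<\frac12$ a constant $C_1>0$, such that for all $k\ge1$,*
$$C_1\frac{2^k}{k^{1-\delta}}\le F_k(b)\le C_2\frac{2^k}{\sqrt k}.$$
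*The upper bound is achieved by a record of length $O(2^k/\sqrt k)$ that visits every cycle.*

The proof is in Appendix B. It gives $\delta=10^{-6}$, which we have not tried to optimise.

**Remark 1** (distinct patterns are cheaper). The least number of *distinct* states in a conclusive record is $\Theta(2^k/k)$.

For the lower bound, the rotations of each state form a cycle. These cycles are disjoint, and $(1-o(1))2^k/k$ of them are bad.

For the upper bound, let $h=\lceil2\log_2k\rceil$ and let $D$ be a smallest unavoidable set of words of length $k-2h$. Concatenate the words $0^k\,u\,d\,u'\,0^k$ over $d\in D$ and $u,u'\in\{0,1\}^h$. This record visits every cycle. A block shifted $i$ places from $udu'$ loses at least $\min(i,h)$ free bits. So the record has at most
$$4^h|D|\Big(1+2\sum_{i=1}^k2^{-\min(i,h)}\Big)=O(2^k/k)$$
distinct states.

**Insight 2** (patterns cannot be observed separately). An assessor needs to see only about $2^k/k$ patterns. But reaching them one execution at a time costs an extra power of $k$ in failures. Even so, far fewer failures are needed than it takes to exhibit all $2^k$ patterns.

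## 6 Discussion

### 6.1 Do a Few Failures Suffice under the Klotz Model?

Insight 3 of [1] states that, after a few failures, further successes let conservative confidence grow to 1. Theorem 2 gives a setting in which this is true. Under the PKs of [1] themselves, it does not hold as a limit when $\epsilon>0$, $\theta<1$, and the prior confidence $\phi_2$ in positive dependence is nonzero.

To see this, write $\Lambda$ for the probability that a failure follows a failure, and $\phi_1$ for the prior confidence in negative dependence. Let $X=\epsilon$ with probability $\theta$, and $X=\frac12$ otherwise. Independently, let $\Lambda$ be $X/2$, $X$ or "high", with probabilities $\phi_1$, $1-\phi_1-\phi_2$ and $\phi_2$. Here "high" means $\frac12$ when $X=\epsilon$, and $1-1/n$ when $X=\frac12$.

For $n>2$ this prior satisfies all four PKs of [1]. For a fixed complete $w$, the likelihood of $w0^n$ is at most $(1-\epsilon/2)^n$ when $X=\epsilon$. At $(\frac12,1-1/n)$ it decays only polynomially. So conservative confidence tends to 0, and any rise is temporary.

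### 6.2 Limitations, Generalisations and Future Work

Theorem 3 does not determine the exact power of $k$. We suspect that the upper bound is closer to the truth, but have no proof of this.

The theorem describes the most economical record, which testing need not produce. A conclusive record must contain $k$ consecutive failures. So i.i.d. software with *pfe* $x$ produces one within $n$ executions with probability at most $nx^k$.

We also assume stationarity and a known $k$, and PK2 allows arbitrarily persistent failure modes. Evidence that limits persistence, such as regular resets, would change the conclusions.

## 7 Concluding Remarks

Failures help a conservative assessor by showing that the software can leave unreliable periodic behaviours. Every such behaviour must be visited, and the one with the fewest observed escapes sets the rate at which confidence can grow. With $k$-step memory this takes $2^{k-\Theta(\log k)}$ failures. For all but very short memory, assessors should therefore seek evidence about persistence from outside the test record.

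## Appendix A: Proofs of Theorems 1 and 2

The proof has five stages: 1) the ceiling; 2) basic estimates; 3) the limit in Theorem 1; 4) the rate in Theorem 2; 5) the choice of $\Pi$.

*Stage 1)* Let $\rho=\rho(w)>b$, and let $C$ be an unvisited cycle with $X(J_C)=\rho$. For any process $J$ and any $t\in(b/\rho,1)$, the process $(1-t)J+tJ_C$ has $X>b$. It has the same transition probabilities as $J$ at every visited state, so its likelihood is $(1-t)L(J;w)$. Hence
$$B(w)\ge(1-b/\rho)\,G(w),\tag{2}$$
and (1) gives the ceiling.

*Stage 2)* From now on $w$ is complete, and it uses the arc $0^k1$ exactly $m\ge1$ times. The walk $w0^n$ is closed, so its empirical distribution of arcs, $\hat J_n$, is a failure process.

Empirical frequencies maximise the product of transition probabilities along $w0^n$. Call this maximum $M_n$. Only the factors at $0^k$ depend on $n$, and they give $M_n=\Theta(n^{-m})$. Under $\hat J_n$ we have $\pi(0^k)\to1$ and $X\to0$. Therefore
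$$G(w0^n)\sim M_n,\qquad B_0(w0^n)\le(1-b)^n.$$
It remains to estimate $B(w0^n)$.

Take a process with positive likelihood and put $y=P(0^k1)$. Consider a walk from $v\ne0^k$ that ends at its first visit to $0^k$. Its last arc is $10^k$, so stationarity gives
$$\pi(v)\prod_{e\text{ in the walk}}P(e)\le J(10^k)=J(0^k1)=\pi(0^k)\,y.\tag{3}$$

Like any circulation, $J$ decomposes into cycles: $J=\sum_Cz_CJ_C$, with $z_C\ge0$ and $\sum_Cz_C=1$. The loop at $0^k$ has weight $z_0=\pi(0^k)(1-y)$.

*Stage 3)* Let $\rho>b$. Suppose that $X(J)>b$ and $L(J;w0^n)\ge\frac12(1-b/\rho)M_n$. Since $L\le y^m(1-y)^n$, we have $y=O(1/n)$.

For each arc $e$ of $w$ that does not start at $0^k$,
$$L\le P(e)\,y^m(1-y)^n=O\big(P(e)n^{-m}\big),$$
so $P(e)$ is bounded away from zero. By (3), every visited state $v\neq0^k$ has $\pi(v)=O(1/n)$.

Apart from the loop at $0^k$, every visited cycle contains such a state, and so has weight $O(1/n)$. Thus $b<X\le\rho(1-z_0)+O(1/n)$, which gives $\pi(0^k)\le1-b/\rho+O(1/n)$.

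As $L\le\pi(0^k)M_n$, we obtain $B(w0^n)\le(1-b/\rho+o(1))M_n$. With (2), this proves Theorem 1.

*Stage 4)* Let $\kappa=\kappa(w)\ge1$. We show that $B(w0^n)=\Theta(n^{-m-\kappa})$. By (1), this gives the first claim of Theorem 2.

*Upper bound.* If $X(J)>b$, then
$$0<X-b\le\sum_{C\text{ bad}}z_C-bz_0.$$
So there is a bad cycle $C$ each of whose arcs has mass at least $a\,\pi(0^k)(1-y)$, where $a=a(k,b)>0$. If $C$ passes through $0^k$, then $y\ge a(1-y)$ and $L$ is exponentially small in $n$.

Otherwise, form a multigraph with one arc for each transition of $w$. Every cut separating $C$ from $0^k$ has at least $\kappa$ arcs. By Menger's theorem there are $\kappa$ arc-disjoint paths from $C$ to $0^k$, and none uses an arc starting at $0^k$. By (3), the product of transition probabilities along each path is at most $y/(a(1-y))$. Hence, uniformly in $y$,
$$L(J;w0^n)\le a^{-\kappa}y^{m+\kappa}(1-y)^{n-\kappa}=O(n^{-m-\kappa}).$$

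*Lower bound.* Let $A$ attain the minimum defining $\kappa$, and let $C\subseteq A$ be a bad cycle. First keep only the states reachable from $C$ within $A$. This creates no new exits. Then keep only those that can reach $C$ within the remaining set. This creates no new entries. A closed walk enters and exits any set equally often, so we may assume that $A$ is strongly connected.

Mixing $J_C$ with small amounts of the other cycles in $A$ gives a process $J_A$ with $X(J_A)>b$ that is positive on exactly the arcs inside $A$. Fix $t<1$ with $tX(J_A)>b$, and put $J=(1-t)\hat J_n+tJ_A$. Then $X(J)>b$ and $\pi(0^k)\to1-t$.

At states outside $A$, the transition probabilities are those of $\hat J_n$. Transitions inside $A$ have probabilities bounded away from zero. Each of the $\kappa$ transitions of $w$ out of $A$ has probability $\Omega(1/n)$. So $L(J;w0^n)=\Omega(n^{-\kappa}M_n)$.

*Stage 5)* Let $J^{(j)}$, for $j\ge1$, be the process that fails with probability $2^{-j}$ in state $0^k$ and with probability $\frac12$ in every other state. From any state, it is at $0^k$ after $k$ steps with probability at least $2^{-k}$. Balancing the $k$-step flows into and out of $0^k$ gives
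$$X\le1-\pi(0^k)\le k2^{k-j}.$$
So $X\le\epsilon$ for all $j\ge j_0(k,\epsilon)$.

Let $\Pi$ give these processes weights proportional to $j^{-2}$. The term $j=\lceil\log_2n\rceil$ alone shows that $G_\Pi(w0^n)=\Omega(n^{-m}/\log^2n)$. Stage 4 and (1) complete the proof of Theorem 2. ∎

## Appendix B: Proof of Theorem 3

### B.1 Reduction to a Covering Problem

A *route* of length $\ell$ is a pair $(\alpha,\beta)$ of binary words of length $\ell$. Its *position* at time $t\in\{0,\dots,\ell\}$ is
$$\beta_1\cdots\beta_t\,\alpha_{t+1}\cdots\alpha_\ell.$$
Routes are thus the paths through a layered network (the butterfly) in which step $t$ may change bit $t$. Two routes *meet* if they have the same position at the same time.

**Lemma 1.** *For $\ell=2M^2$ with $M\ge2$, there is a set of $O(2^\ell/M)$ routes that meets every route.*

**Lemma 2.** *Let $\gamma=1-10^{-6}$. There is a constant $K$ with the following property. If $\ell\ge1$ and a multiset $\mathcal T$ of routes meets every route in $A\times A'$, where $A,A'\subseteq\{0,1\}^\ell$, then*
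$$|A||A'|\,4^{-\ell}\le K\ell^\gamma\,|\mathcal T|\,2^{-\ell}.$$

We first deduce Theorem 3. Since $1\le F_k(b)<\infty$, it suffices to treat large $k$.

*Upper bound.* Let $M=\lfloor\sqrt k/2\rfloor$ and $\ell=2M^2\le k/2$. Take $\mathcal T$ from Lemma 1. By Mykkeltveit's theorem there is an unavoidable set $D$ of $O(2^{k-\ell}/k)$ words of length $k-\ell$. Concatenate the words $\alpha d\beta$ over $(\alpha,\beta)\in\mathcal T$ and $d\in D$. The length is $(k+\ell)|D||\mathcal T|=O(2^k/\sqrt k)$.

The periodic word spelt by any cycle contains $\alpha'd\beta'$ for some $d\in D$ and some route $(\alpha',\beta')$. A member $(\alpha,\beta)$ of $\mathcal T$ meets this route at some time $t$. Then $\alpha_{t+1}\cdots\alpha_\ell\,d\,\beta_1\cdots\beta_t$ is a state of the cycle that the record visits.

*Lower bound.* $F_k(b)$ is nonincreasing in $b$, so assume $b\ge\frac14$. Let $w$ be conclusive, with $s$ failures. Call a state *light* if it has at most $bk$ ones, and let $S$ be the set of light or visited states. A cycle avoiding $S$ would be bad and unvisited, so $S$ meets every cycle.

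Identify a route of length $k$ with the word $\alpha\beta$. Its position at time $t$ corresponds to the length-$k$ block at offset $t$. Build $\mathcal T$ from two families:

- The length-$2k$ blocks of $0^kw0^k$ with more than $k/4$ ones. Each failure lies in at most $2k$ blocks, so there are at most $8s$ of these.
- For each light state and each $t$, one word with that state at offset $t$. By Hoeffding's inequality there are at most $(k+1)2^ke^{-2(1/2-b)^2k}$ of these.

Every state in $S$ now occurs at every offset in some member of $\mathcal T$.

Order all the states so that arcs between states outside $S$ point forwards. Let $A$ be the last half and $A'$ the first half. Every walk from $A$ to $A'$ visits $S$, so $\mathcal T$ meets every route in $A\times A'$. Lemma 2 gives $|\mathcal T|\ge2^k/(4Kk^\gamma)$, and hence $s=\Omega(2^k/k^\gamma)$. ∎

### B.2 Proof of Lemma 1

The idea is to trap every route between fixed and slowly moving levels of Hamming weight, as in level-by-level searches of a hypercube. Write $|x|$ for the number of ones in $x$.

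*Stage 1) Marked positions.* Split the bits into $2M$ consecutive groups of $M$ bits. *Phase* $i$, for $1\le i\le2M$, consists of the times $(i-1)M\le t\le iM$. Mark position $x$ at time $t$ if either

- $|x|\equiv0\pmod M$, or
- $t$ lies in a phase $i$ with $|x|\equiv\lfloor i/2\rfloor\pmod M$.

Suppose a route $x_0,\dots,x_\ell$ avoids all marks. The sequence $|x_t|$ moves by at most 1 at each step and avoids multiples of $M$. So $\lfloor|x_0|/M\rfloor=\lfloor|x_\ell|/M\rfloor$.

The sequence $|x_t|-\lfloor i/2\rfloor$, listed phase by phase with boundary times listed twice, also moves by at most 1 and avoids multiples of $M$. But it runs from $|x_0|$ to $|x_\ell|-M$, a contradiction. It therefore suffices to pass a route through every mark.

*Stage 2) Constant routes.* The sum of at least $M^2$ fair bits lies in a given residue class modulo $M$ with probability at most $2/M$. Indeed, for a unimodal distribution this probability is at most $1/M$ plus the largest atom, and here the largest atom is at most $1/M$.

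Take the route $(x,x)$ whenever $|x|\equiv0\pmod M$ or some group of $x$ is constant. This uses at most $2^\ell(2/M+4M2^{-M})=O(2^\ell/M)$ routes.

*Stage 3) Weighted routes.* Carry out the following construction twice, once with the odd groups *active* and once with the even groups active.

For a word $\alpha$ whose active groups have $j_1,\dots,j_M$ ones, put
$$Z_h(\alpha)=\prod_{g=1}^h\frac{M-j_g}{j_g+1},\qquad Z^*(\alpha)=\max_{0\le h\le M}Z_h(\alpha).$$
Consider each $\alpha$ with $|\alpha|\equiv0\pmod M$ and no all-ones group. Spread weight $Z^*(\alpha)$ evenly over the routes $(\alpha,\beta)$ in which $\beta$ is obtained by changing one 0 to 1 in each active group.

Now take a remaining mark: a position $x$ in phase $i$, with no constant group and $|x|\equiv\lfloor i/2\rfloor$. Use the construction in which group $i$ is inactive. Exactly $h=\lfloor i/2\rfloor$ active groups precede group $i$. Let $x$ have $j_g+1$ ones in the $g$-th of them.

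Changing one 1 to 0 in each of these groups gives $\prod_{g\le h}(j_g+1)$ admissible words $\alpha$. Each has weight at least $Z_h(\alpha)$, and sends the fraction $\prod_{g\le h}(M-j_g)^{-1}$ of it through the mark. So the mark receives weight at least 1.

*Stage 4) Total weight.* For uniform $\alpha$, the factors of $Z_h$ are independent copies of $\xi=(M-j)/(j+1)$, where $j$ is Binomial$(M,\frac12)$. Since $\binom Mj\xi=\binom M{j+1}$,
$$\mathbb E\xi=1-2^{-M},\qquad \mathbb E\xi^2=\mathbb E\Big[\frac{M+1-j}{j};\,j\ge1\Big]\le1+2^{-M}+\frac{12}{M+2}.$$
The last step uses $\frac1j\le\frac1{j+1}+\frac3{(j+1)(j+2)}$ for $j\ge1$, together with $\mathbb E\frac1{j+1}\le\frac2{M+1}$ and $\mathbb E\frac1{(j+1)(j+2)}\le\frac4{(M+1)(M+2)}$.

Doob's $L^2$ inequality, applied to the martingale $Z_h/(\mathbb E\xi)^h$, gives $\mathbb EZ^*=O(1)$. Given the active groups, $|\alpha|\equiv0$ has probability at most $2/M$. So the total weight is $O(2^\ell/M)$.

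We now have a network flow of value $O(2^\ell/M)$ that sends at least one unit through every mark. A minimum-flow problem with integer lower bounds has an integer optimum. Decomposing that optimum into paths gives the required routes. ∎

### B.3 Proof of Lemma 2

We use induction on $\ell$. Splitting time into $3N$ intervals and adding their bounds would cost a factor $3N$. The aim is to save a constant factor over this.

Put $N=10^9$ and $\eta=1/20$. Since $(3N)^{1-\gamma}<1.0001$, there is $\ell_0\ge3N$ such that
$$1+\frac{3N\lceil\ell/(3N)\rceil^\gamma}{1.0002}\le\ell^\gamma\quad\text{for all }\ell>\ell_0.\tag{4}$$
Take $K=\ell_0+1$. One route meets at most a fraction $(\ell+1)2^{-\ell}$ of all routes, which proves the lemma for $\ell\le\ell_0$. Now let $\ell>\ell_0$.

*Stage 1) Applying the induction hypothesis.* A vertex of the network is *blocked* if a member of $\mathcal T$ passes through it. It is *open* if it can be reached from $A$ at time 0 along unblocked vertices, endpoints included.

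Choose a uniformly random route $(\alpha,\beta)$, and let $f_t$ indicate that its vertex at time $t$ is open. Put
$$\mu=|\mathcal T|2^{-\ell},\qquad H=\Pr(f_0=1,f_\ell=0),\qquad r=K\lceil\ell/(3N)\rceil^\gamma.$$
No vertex of $A'$ at time $\ell$ is open, so $|A||A'|4^{-\ell}\le\mu+H$. By (4), it suffices to prove, when $H>0$, that
$$3Nr\mu\ge1.0002\,H.\tag{5}$$

For $t\le u$, let $\mathcal F_{t,u}$ be generated by $\beta_1,\dots,\beta_t$ and $\alpha_{u+1},\dots,\alpha_\ell$. Let $\mu_{t,u}$ be $2^{-(u-t)}$ times the number of members of $\mathcal T$ that agree with these bits. Then $\mu_{0,\ell}=\mu$, and
$$\mathbb E[\mu_{t',u'}\mid\mathcal F_{t,u}]=\mu_{t,u}\quad\text{for }t\le t'\le u'\le u.$$

Given $\mathcal F_{t,u}$, the part of the route between times $t$ and $u$ is a uniform route of length $u-t$. The event $\{f_t=1,f_u=0\}$ is a product set of such routes, and each of them passes a blocked vertex. So for $0<u-t<\ell$, induction gives
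$$\Pr(f_t=1,f_u=0\mid\mathcal F_{t,u})\le K(u-t)^\gamma\mu_{t,u}.\tag{6}$$

From here on we use only (6) and the fact that $f_t$ is a function of the position at time $t$. Both are preserved by reversing time, exchanging the roles of $\alpha$ and $\beta$, and replacing $f$ by $1-f$.

*Stage 2) Three parts of the route.* Choose times $0=t_0<\dots<t_{3N}=\ell$ with gaps at most $\lceil\ell/(3N)\rceil$. Put $i=t_N$, $j=t_{2N}$, $\mathcal F=\mathcal F_{i,j}$ and $\nu=Nr\mu_{i,j}$. Define $x,y,p,q\in[0,1]$ by
$$x=\Pr(f_0=1\mid\mathcal F),\qquad x(1-p)=\Pr(f_{t_h}=1\text{ for all }h\le N\mid\mathcal F),$$
$$y=\Pr(f_\ell=0\mid\mathcal F),\qquad y(1-q)=\Pr(f_{t_h}=0\text{ for all }h\ge2N\mid\mathcal F).$$
Take $p=0$ if $x=0$, and $q=0$ if $y=0$.

Given $\mathcal F$, the route up to time $i$ depends only on $\alpha$, and the route from time $j$ depends only on $\beta$. These two parts are therefore conditionally independent. So $H=\mathbb E[xy]$ and, by (6),
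$$xy(1-p)(1-q)\le\nu.\tag{7}$$

For $t\le i$, write $\mathcal G_t=\mathcal F_{t,j}$ and $\lambda_t=\mu_{t,j}$. Then $\lambda_t$ is a $\mathcal G_t$-martingale, and $x$ is $\mathcal G_0$-measurable.

For $t<u\le i$, put $Y_{t,u}=\Pr(f_t=1,f_u=0\mid\mathcal F)$. This is $\mathcal G_u$-measurable, and it is subadditive: $Y_{t,u}\le Y_{t,v}+Y_{v,u}$ for $t<v<u$. By (6),
$$\mathbb E[Y_{t,u}\mid\mathcal G_t]\le K(u-t)^\gamma\lambda_t.\tag{8}$$

Define $p_h$ like $p$, using only the times $t_0,\dots,t_h$. Then $p_h$ is $\mathcal G_{t_h}$-measurable, $0=p_0\le\dots\le p_N=p$, and
$$x(p_h-p_{h-1})\le Y_{t_{h-1},t_h}.\tag{9}$$
Summing over $h$, and then using symmetry, gives
$$\mathbb E[xp]\le\mathbb E\nu,\qquad\mathbb E[yq]\le\mathbb E\nu.\tag{10}$$

*Stage 3) The sequence $p_h$ rarely jumps.* Put $\bar\lambda=x/(r\sqrt N)$. Let $\sigma$ be the first $t\le i$ with $\lambda_t>\bar\lambda$, or $\infty$ if there is none. Optional stopping gives
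$$\mathbb E[x;\sigma\le i]\le r\sqrt N\mu=\mathbb E\nu/\sqrt N.$$

The variables $\tilde Y_{t,u}=Y_{t,u}\mathbf 1_{\sigma>u}$ are also subadditive. By (8),
$$\mathbb E[\tilde Y_{t,u}\mid\mathcal G_t]\le K(u-t)^\gamma\min(\lambda_t,\bar\lambda).$$
We claim that
$$\mathbb E[\tilde Y_{t,u}^2\mid\mathcal G_t]\le3K^2(u-t)^{2\gamma}\bar\lambda\lambda_t.\tag{11}$$

The argument is a halving induction, in the spirit of the stochastic sewing lemma [14]. If $u=t+1$, then $\mathcal G_u$ adds one fair bit to $\mathcal G_t$. So $\tilde Y_{t,u}\le2K\bar\lambda$, and (11) follows.

Otherwise, split $d=u-t$ into integers $d_1,d_2\in[d/3,2d/3]$. Square the subadditivity inequality and condition at the splitting time. This bounds the left side of (11) by
$$K^2\bar\lambda\lambda_t\big(3d_1^{2\gamma}+3d_2^{2\gamma}+2(d_1d_2)^\gamma\big).$$
As $\gamma\ge\frac34$, the bracket is at most $(3\times0.74+0.71)d^{2\gamma}<3d^{2\gamma}$. This proves (11).

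By (9) and (11), for each $h\le N$,
$$\mathbb E[x;\,\sigma>i,\ p_h-p_{h-1}>\eta]\le\mathbb E\Big[\frac{\tilde Y_{t_{h-1},t_h}^2}{\eta^2x};\,x>0\Big]\le\frac{3r\mu}{\eta^2\sqrt N}.$$
Let $E$ be the event that some increment $p_h-p_{h-1}$ exceeds $\eta$. Summing these bounds,
$$\mathbb E[x;E]\le\frac{1+3/\eta^2}{\sqrt N}\,\mathbb E\nu\le\frac{\mathbb E\nu}{20}.$$

Outside $E$ we have $(p-2\eta)_+\le\sum_h(p_h-p_{h-1})\mathbf 1_{p_{h-1}>\eta}$. By (8), (9) and the martingale property,
$$\mathbb E[x(p_h-p_{h-1});\,p_{h-1}>\eta]\le r\,\mathbb E[\lambda_i;\,p_{h-1}>\eta]\le r\,\mathbb E[\lambda_i;\,p>\eta].$$
Therefore
$$\mathbb E[x(p-2\eta)_+]\le\mathbb E[\nu;\,p>\eta]+\mathbb E\nu/20.\tag{12}$$
By symmetry, (12) also holds with $(y,q)$ in place of $(x,p)$.

*Stage 4) The saving.* Define a probability measure by $\mathbb E'[g]=\mathbb E[xyg]/H$, and put $V=\mathbb E\nu/H$. Then (5) says that $3V\ge1.0002$.

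Add the expectation of (7) to the two inequalities in (10). Since $x,y\le1$ and $p+q+(1-p)(1-q)=1+pq$, we get
$$\mathbb E'[pq]\le3V-1.$$
So the event $U=\{\min(p,q)\le\eta\}$ has $\Pr'(U)\ge1-400(3V-1)$.

Next, add the two versions of (12) to the expectation of (7) over $U$. Since $\mathbf 1_{p>\eta}+\mathbf 1_{q>\eta}+\mathbf 1_U\le2$,
$$\mathbb E'\big[(p-2\eta)_++(q-2\eta)_++(1-p)(1-q)\mathbf 1_U\big]\le2.1\,V.$$
The left side is at least $\Pr'(U)-4\eta$. Hence $0.8-400(3V-1)\le2.1\,V$, which rearranges to
$$3V\ge\frac{1202.4}{1202.1}>1.0002.$$
This proves (5) and completes the induction. ∎
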